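# On Chance-Constrained Linear Matrix Inequalities: Limited Independence and the Size of Safe Approximations

Claude

*Autonomous unpublished manuscript*

We study linear matrix inequalities (LMIs) perturbed by independent zero-mean random variables of finite variance. For a Lipschitz convex function represented by an $n\times n$ LMI, with or without auxiliary variables, we show that independence can be replaced by $K$-wise independence with $K$ of order $\ln n\,(\ln\ln n)^2$. The expected value is preserved up to a rescaling of the perturbations by a fixed factor arbitrarily close to 1 and an error polynomially small in $n$. This $K$ is optimal up to the iterated logarithms.

For Gaussian perturbations and a tolerance $\epsilon\le1/4$, we obtain one explicit list of quasi-polynomially many scenarios that determines, within a fixed factor $1\pm\delta$, the feasibility radius of every $n\times n$ LMI with a positive definite nominal matrix. We also exhibit chance-constrained LMIs of dimensions polynomial in $\ln(1/\epsilon)$ for which every safe system of LMIs with bounded conservatism has size $\exp\{(\ln(1/\epsilon))^{1-o(1)}\}$. No complexity assumption is needed. Both results rest on a dimension-free theorem on approximating smoothed positive semidefinite functions by sums of squares.

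*Key words:* chance constraints; linear matrix inequalities; limited independence; sums of squares; semidefinite extension complexity

## 1. Introduction.

Consider the chance constraint

$$\mathrm{Prob}\Big\{\mathcal A_0[x]+\sum_{l=1}^d\zeta_l\mathcal A_l[x]\succeq0\Big\}\ge1-\epsilon,\tag{1}$$

where the $n\times n$ symmetric matrices $\mathcal A_l[x]$ are affine in the decision vector $x$ and the $\zeta_l$ are independent with zero means. The scenario approach [6] handles (1) with a number of samples proportional to $1/\epsilon$. Ben-Tal and Nemirovski [4] replace (1) by one explicit LMI whose size does not depend on $\epsilon$. For Gaussian $\zeta$, their provably safe version gives up a factor $O(1)\sqrt{\ln(n/\epsilon)}$ in the magnitude of the perturbations. They recover part of this loss by a calibration procedure based on simulation. Two questions remain.

1. How much of the randomness of $\zeta$ does an LMI detect? In particular, can calibration be done deterministically with almost no loss?
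2. Can another explicit system of LMIs have bounded conservatism and a size insensitive to $\epsilon$?

Concerning the first question, the refinements [2, 3] of the noncommutative Khintchine inequality remove the logarithmic loss for sufficiently noncommutative coefficients, and [19] derandomizes the bounds coming from free probability. These bounds are not sharp for all coefficients. Trace moments are preserved under limited independence, but they can overestimate the typical norm by a factor $\sqrt{\ln n}$, as the matrix $\zeta_1I_n$ shows. Limited independence is known to suffice for half-spaces [7] and Gaussian polynomial threshold functions [20], and pseudorandom generators are known for regular positive spectrahedra [1]. Those works compare probabilities at one and the same threshold. We allow a small dilation and, in return, treat all LMIs, including LMIs with auxiliary variables, down to very small probabilities.

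The second question is one of semidefinite extension complexity. The closest earlier work is by Lee, Raghavendra, and Steurer [13], who approximate semidefinite factorizations by low-degree squares. For approximating constraint satisfaction problems they obtain quasi-polynomial lower bounds. See [11] for stronger bounds on linear programs, and [8, 10] for the set of separable states.

Our answers are as follows.

- For Gaussian perturbations, $\epsilon\le1/4$, and fixed $\delta$, independence of order $\ln(n/\epsilon)$, up to iterated logarithms, determines the feasibility radius within a factor $1\pm\delta$ (Theorem 4.2). This gives deterministic calibration in quasi-polynomial time. It follows from a comparison of expectations valid for all zero-mean distributions of finite variance (Theorem 4.1).
- The answer to the second question is negative, for Gaussian perturbations and for random signs. On a specific family of LMIs, every safe system of size polynomial in $\ln(1/\epsilon)$ loses a factor $(\ln(1/\epsilon))^{1/4-o(1)}$, and bounded conservatism requires size $\exp\{(\ln(1/\epsilon))^{1-o(1)}\}$ (Theorem 5.1).

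We do not close the gap between the exponents $1/4$ and $1/2$, and our scenario list is not of polynomial size.

Section 2 fixes notation and describes the strategy. Section 3 proves the underlying theorem on sums of squares. Sections 4 and 5 treat the two questions, and the appendix contains two deferred proofs.

## 2. Setting, notation, strategy.

We write $|A|_p$ for the Schatten $p$-norm, $\|A\|$ for the spectral norm, and $\mathbf S^n_+$ for the positive semidefinite cone. Every $O(1)$ is a positive absolute constant. As in [4], $\mathrm{Erf}(t)=\mathrm{Prob}\{\mathcal N(0,1)>t\}$, and $\mathrm{ErfInv}$ is its inverse. Random variables are *$K$-wise independent* if any $K$ of them are independent.

**Definition 2.1.** A set $Q\subset\mathbf R^m$ is *of size $n$* if $Q=\{y:\exists u:\mathcal L(y,u)\succeq0\}$ for an affine map $\mathcal L$ into the symmetric $n\times n$ matrices. A function $f:\mathbf R^m\to\mathbf R$ is *of size $n$* if $f(y)=\inf\{t:(y,t)\in Q\}$ for a set $Q$ of size $n$.

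A system of LMIs is counted by its total order. The variables $u$ may describe a recourse action taken after the perturbation is observed. We use the following known fact [9], proved in the appendix.

**Lemma 2.1.** *Let $Q$ be of size $n$. One can assign $V(y)\in\mathbf S^{n+1}_+$ to every $y\in Q$, and $W(g)\in\mathbf S^{n+1}_+$ to every affine function $g$ nonnegative on $Q$, so that $g(y)=\mathrm{Tr}(W(g)V(y))$.*

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ be a product of finite probability spaces, and let $\xi$ be a random point with the product distribution. Every function $F$ on $\Omega$ has an orthogonal Hoeffding decomposition $F=\sum_{J\subset[d]}F_J$ [15, Chapter 8]. Here $F_J$ depends only on the coordinates in $J$ and has zero mean in each of them. We say that $F$ has *degree at most $k$* if $F_J=0$ for $|J|>k$. For matrix-valued $F$, put $\|F\|_{L_p}=(\mathbf E|F(\xi)|_p^p)^{1/p}$.

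For complex $z$, let $T_zF=\sum_Jz^{|J|}F_J$. If $\rho\in[0,1]$, then

$$T_\rho F(\omega)=\mathbf E_{I,\xi}F(\omega^{I,\xi}).\tag{2}$$

Here the random set $I$ contains each index independently with probability $1-\rho$, and $\omega^{I,\xi}$ is $\omega$ with its coordinates in $I$ replaced by those of $\xi$.

Finally, $\mathcal C_k$ is the cone of finite sums of squares of symmetric-matrix-valued functions of degree at most $k$. By (2), $T_\rho\mathcal C_k\subset\mathcal C_k$.

### 2.1. The strategy.

Suppose that $V(\zeta)=f(\zeta)I-\sum_l\zeta_lA_l\succeq0$. Applying $T_\rho$ preserves this inequality and merely multiplies its linear part by $\rho$. The function $T_\rho V$ is close to its low-degree part. This alone does not help, because a $K$-wise independent distribution may live on the rare points where the low-degree part is not positive semidefinite.

We show that $T_\rho V$ is exponentially close to a low-degree *sum of squares*. The difference between that sum and the low-degree part of $T_\rho V$ again has low degree, so it stays small under limited independence.

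## 3. Smoothing and sums of squares.

### 3.1. The approximation theorem.

**Theorem 3.1 ("Sums of Squares").** *Let $0<\delta\le1/2$ and $\ell\ge\max[3,\ln(1/\delta)]$. There is an even integer $D=D(\delta,\ell)$ with*

$$\ell\le D\le O(1)\,\delta^{-2}\ell\ln^2\ell$$

*such that, for every finite product space $\Omega$, every $n$, and every $V:\Omega\to\mathbf S^n_+$, some $\Sigma\in\mathcal C_{D/2}$ satisfies*

$$\|T_{1-\delta}V-\Sigma\|_{L_2}\le e^{-\ell}\|V\|_{L_2}.$$

Assume $\|V\|_{L_2}=1$ and put $F=V^{1/2}$. For a function $\chi\ge0$ on the nonnegative integers, with $I$ distributed as in (2), define

$$\Gamma_\rho[\chi](\omega)=\mathbf E_{I,\xi}\Big(\sum_J\sqrt{\chi(|J\cap I|)}\,F_J(\omega^{I,\xi})\Big)^2.\tag{3}$$

In the next lemma, distances are taken in $L_2$.

**Lemma 3.1.**

(i) *$\Gamma_\rho[\chi]$ is linear in $\chi$, $\Gamma_\rho[1]=T_\rho V$, and $0\preceq\Gamma_\rho[\chi]\preceq(\sup\chi)\,T_\rho V$.*

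(ii) *$T_\rho\Gamma_\rho[\chi]=\Gamma_{\rho^2}[\mathcal B_\rho\chi]$, where $\mathcal B_\rho\chi(j)=\mathbf E\,\chi\big(\mathrm{Bin}(j,\tfrac1{1+\rho})\big)$.*

(iii) *$\|\Gamma_\rho[\mathbf 1_{j\ge1}]\|_{L_2}^2\le\frac12\big(1-\|T_\rho V\|_{L_2}^2\big)$.*

(iv) *Let $\rho\le1-\delta/2$, and let $\chi\le1$ vanish for $j>h$. Then*

$$\mathrm{dist}(\Gamma_\rho[\chi],\mathcal C_k)\le2\alpha+\alpha^2,\qquad\alpha=\frac{2^ht_0^{2k}}{1-t_0},\qquad t_0=\frac1{\cosh(\delta/64)}.$$

*Proof.* (i) Put $F_{I,S}=\sum_{J:\,J\cap I=S}F_J(\omega^{I,\xi})$. For fixed $\omega$ and $I$, these are the Hoeffding components of $F(\omega^{I,\xi})$ as a function of $\xi$. By orthogonality,

$$\Gamma_\rho[\chi]=\mathbf E_I\sum_{S\subset I}\chi(|S|)\,\mathbf E_\xi F_{I,S}^2,$$

and (i) follows.

(ii) Applying $T_\rho$ to (3) resamples a second, independent set $I'$. The same orthogonality gives

$$T_\rho\Gamma_\rho[\chi]=\mathbf E_{I,I'}\sum_{S\subset I\cup I'}\chi(|S\cap I|)\,\mathbf E_\xi F_{I\cup I',S}^2.$$

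The union $I\cup I'$ contains each index with probability $1-\rho^2$. Given the union, its elements belong to $I$ independently with probability $1/(1+\rho)$.

(iii) For $A,B\succeq0$ one has $|A-B|_4^4\le|A^2-B^2|_2^2$, by the argument of Powers and Størmer [17]. Indeed, a unit eigenvector $e$ of $A-B$ with eigenvalue $\mu$ satisfies

$$|e^T(A^2-B^2)e|=|\mu|\,e^T(A+B)e\ge\mu^2.$$

Square this and sum over an eigenbasis.

Now let $y=\omega^{I,\xi}$ and $y'=\omega^{I,\xi'}$, with $\xi'$ an independent copy of $\xi$. Then $\Gamma_\rho[\mathbf 1_{j\ge1}](\omega)=\frac12\mathbf E(F(y)-F(y'))^2$. Averaging also over $\omega$ and using Jensen's inequality, we get

$$\|\Gamma_\rho[\mathbf 1_{j\ge1}]\|_{L_2}^2\le\tfrac14\mathbf E|V(y)-V(y')|_2^2=\tfrac12\big(1-\langle V,T_\rho V\rangle\big).$$

The eigenvalues of $T_\rho$ lie in $[0,1]$, so $\langle V,T_\rho V\rangle\ge\|T_\rho V\|_{L_2}^2$.

Part (iv) is proved in the appendix. □

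*Proof of Theorem 3.1.* Let $L$ be the smallest integer with $2^L\ge16(\ell+1)$. Define $r$ by $r^{2^{L+1}}=1-\delta$, and put $T=T_r$ and $\rho_i=r^{2^i}$.

1°. *A decomposition.* Set

$$h_i=i^22^{i+2},\qquad\chi_0=\mathbf 1_{j=0},\qquad\chi_i=(\mathcal B_{\rho_{i-1}}\chi_{i-1})\,\mathbf 1_{j\le h_i}\quad(1\le i\le L).$$

Thus $0\le\chi_i\le1$, and $\chi_i$ vanishes for $j>h_i$. Write $\Gamma_i=\Gamma_{\rho_i}[\chi_i]$, and let

$$R_0=TV-\Gamma_0,\qquad R_i=T^{2^{i-1}}\Gamma_{i-1}-\Gamma_i\quad(1\le i\le L).$$

For $m\ge2^L$, telescoping gives

$$T^mV=T^{m-2^L}\Gamma_L+\sum_{i=0}^LT^{m-2^i}R_i.\tag{4}$$

By Lemma 3.1(i) and (ii), $R_0=\Gamma_r[\mathbf 1_{j\ge1}]$ and $R_i=\Gamma_{\rho_i}[(\mathcal B_{\rho_{i-1}}\chi_{i-1})\mathbf 1_{j>h_i}]$. In particular, *all the $R_i$ are positive semidefinite*.

For $i\ge1$ we have $h_i/2-h_{i-1}\ge i2^{i+1}$. For $j>h_i$, Hoeffding's inequality therefore yields

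$$\mathcal B_{\rho_{i-1}}\chi_{i-1}(j)\le\mathrm{Prob}\{\mathrm{Bin}(h_i,\tfrac12)\le h_{i-1}\}\le\exp\{-2^{i+1}\}.$$

The Frobenius norm is monotone on $\mathbf S^n_+$, so

$$\|R_i\|_{L_2}\le\exp\{-2^{i+1}\},\qquad1\le i\le L.\tag{5}$$

Next, $\rho_L=\sqrt{1-\delta}\le1-\delta/2$, $h_L\le O(1)\ell\ln^2\ell$, and $1/(1-t_0)\le O(1)\delta^{-2}$. By Lemma 3.1(iv), there is an integer $k$ with $\ell\le k\le O(1)\delta^{-2}\ell\ln^2\ell$, independent of $V$, such that

$$\mathrm{dist}(\Gamma_L,\mathcal C_k)\le\nu:=e^{-\ell}/4.\tag{6}$$

2°. *A recursion.* Define

$$\beta_m=\sup\{\mathrm{dist}(T^mV,\mathcal C_k):V\succeq0,\ \|V\|_{L_2}=1\}\le1,$$

and let $\lambda=15/16$. The distance to a convex cone is positively homogeneous and subadditive.

Fix $V$ and $m>2^L$. If $\|TV\|_{L_2}\le\lambda$, then $\mathrm{dist}(T^mV,\mathcal C_k)\le\lambda\beta_{m-1}$. Otherwise Lemma 3.1(iii) gives $\|R_0\|_{L_2}\le1/4$. In that case we use (4)–(6), the inclusion $T\mathcal C_k\subset\mathcal C_k$, and the definition of $\beta_{m-2^i}$ applied to each $R_i$. The two cases together give

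$$\beta_m\le\max\Big[\lambda\beta_{m-1},\ \ \nu+\tfrac14\beta_{m-1}+\sum_{i=1}^Le^{-2^{i+1}}\beta_{m-2^i}\Big].$$

Since

$$\frac1{4\lambda}+\sum_{i\ge1}(e^{-2}/\lambda)^{2^i}<\frac12,$$

induction shows that $\beta_m\le\lambda^{m-2^L}+2\nu$ for all $m$. The cases $m\le2^L$ are trivial.

For $m=2^{L+1}$ we have $T^m=T_{1-\delta}$ and $\beta_m\le e^{-\ell-1}+e^{-\ell}/2<e^{-\ell}$. Take $D=2k$. □

### 3.2. Transfer to other distributions.

Fix $\delta$, $\ell$, and $D$ as in Theorem 3.1. For a function $P$ on $\Omega$, let

$$\widetilde P=\sum_{|J|\le D}(1-\delta)^{|J|}P_J.$$

For a function $M(a,\omega)$, the tilde acts on $\omega$.

**Proposition 3.1.** *Let $(a,\eta)$ be a random pair with finitely many values, where $\eta\in\Omega$. Assume that*

$$\mathbf EP(\eta)^2\le\kappa^2\,\mathbf EP(\xi)^2\quad\text{for all real }P\text{ of degree at most }D.\tag{7}$$

*Let $M(a,\omega)=\mathrm{Tr}(W(a)V(\omega))$ with $W(a),V(\omega)\in\mathbf S^n_+$. Then, with $\xi$ independent of $a$,*

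$$\mathbf E\,\widetilde M(a,\eta)\ge-n\kappa e^{-\ell}\big(\mathbf EM(a,\xi)^2\big)^{1/2}.\tag{8}$$

Condition (7) holds with $\kappa=1$ when the coordinates of $\eta$ are $2D$-wise independent and have the same marginals as those of $\xi$.

*Proof.* We first rescale the factorization, in the spirit of [5]. Restricting to the range of $\mathbf EW(a)$, which can only decrease $n$, we may assume $\mathbf EW(a)\succ0$. Let $X\succ0$ maximize $\det X$ subject to $\mathbf E(\mathrm{Tr}\,XW(a))^2\le1$. Replace $W$ by $X^{1/2}WX^{1/2}$ and $V$ by $X^{-1/2}VX^{-1/2}$. This leaves $M$ unchanged, and the optimality conditions become

$$\mathbf E(\mathrm{Tr}\,W(a))^2=1,\qquad I=n\,\mathbf E\{\mathrm{Tr}(W(a))\,W(a)\}.$$

Hence

$$|V(\omega)|_2\le\mathrm{Tr}\,V(\omega)=n\,\mathbf E\{\mathrm{Tr}(W(a))M(a,\omega)\}\le n\big(\mathbf EM(a,\omega)^2\big)^{1/2}.$$

Take $\Sigma$ from Theorem 3.1. It has degree at most $D$, so $\widetilde V-\Sigma$ is an orthogonal projection of $T_{1-\delta}V-\Sigma$. Applying (7) entrywise,

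$$\big(\mathbf E|(\widetilde V-\Sigma)(\eta)|_2^2\big)^{1/2}\le\kappa e^{-\ell}\|V\|_{L_2}.$$

Because $\Sigma\succeq0$ at every point of $\Omega$,

$$\widetilde M(a,\eta)\ge-\mathrm{Tr}(W(a))\,|(\widetilde V-\Sigma)(\eta)|_2.$$

The Cauchy–Schwarz inequality now gives (8). □

## 4. Majorization under limited independence.

### 4.1. Comparison of expectations.

**Theorem 4.1 ("Majorization").** *Let $Z_1,\dots,Z_d$ be independent random vectors in $\mathbf R^m$ with zero means and finite second moments. Let $Z_1',\dots,Z_d'$ be $K$-wise independent with the same marginals, and put $Z=\sum_lZ_l$, $Z'=\sum_lZ_l'$. Let $f$ be of size $n$ and $\Lambda$-Lipschitz in the Euclidean norm, and set $s=\Lambda(\mathbf E\|Z\|_2^2)^{1/2}$. If $\delta,\gamma\in(0,1/2]$ and*

$$K\ge O(1)\,\delta^{-2}\ell\ln^2\ell,\qquad\ell=\ln\frac{20n}{\gamma\delta},$$

*then*

$$\mathbf Ef((1-\delta)Z')\le\mathbf Ef(Z)+\gamma s,\qquad\mathbf Ef((1-\delta)Z)\le\mathbf Ef(Z')+\gamma s.\tag{9}$$

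*Proof.* Approximate $Z_l$ and $Z_l'$ in $L_2$ by the same finitely valued zero-mean function of each. This reduces the claim to finite supports $\Omega_l$. Let $K\ge2D$, $\rho=1-\delta$, $\eta=(Z_1',\dots,Z_d')$, and $y(\omega)=\sum_l\omega_l$. Note that $\widetilde y=\rho y$.

The function $f$ is convex. Choose subgradients $f'(\cdot)$ and put

$$B(v,w)=f(v)-f(w)-\langle f'(w),v-w\rangle,\qquad0\le B(v,w)\le2\Lambda\|v-w\|_2.$$

The affine function $(v,t)\mapsto t-f(w)-\langle f'(w),v-w\rangle$ is nonnegative on the set representing $f$. Apply Lemma 2.1 to points $(v,t)$ of that set and let $t\downarrow f(v)$. It follows that, on finite sets, $B$ is a limit of kernels with positive semidefinite factorizations of order $n+1$. Both sides of (8) are continuous in $M$, so (8) applies with either argument of $B$ playing the role of $a$. In both applications below, its right-hand side is at least $-4(n+1)e^{-\ell}s\ge-\gamma s$.

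First take $M(a,\omega)=B(y(\omega),a)$ and $a=\rho Z'$. Then

$$\widetilde M(a,\eta)=\widetilde{f\circ y}\,(\eta)-f(\rho Z').$$

Its expectation is $\mathbf Ef(Z)-\mathbf Ef(\rho Z')$, which proves the first inequality.

Next take $M(a,\omega)=B(a,\rho y(\omega))$ and $a=Z'$. With $p=f'(\rho y)$ and $q=\rho\langle p,y\rangle-f(\rho y)$, we have

$$\widetilde M(a,\eta)=f(Z')-\langle\widetilde p(\eta),y(\eta)\rangle+\widetilde q(\eta).$$

The last two terms have degree at most $D+1$, so their expectations can be computed under the product distribution. There, $\mathbf E\langle\widetilde p,y\rangle=\rho\,\mathbf E\langle p,y\rangle$ and $\mathbf E\widetilde q=\mathbf Eq$. Thus $\mathbf E\widetilde M(a,\eta)=\mathbf Ef(Z')-\mathbf Ef(\rho Z)$. □

The theorem applies to $f(Y)=\lambda_{\max}(A_0+Y)$ for any symmetric $A_0$. Hence every upper or lower bound on the expected largest eigenvalue of a sum of independent random matrices carries over, with the losses in (9), to limited independence.

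**Remark 4.1.** The order $\ln n$ is necessary. By the Gilbert–Varshamov bound, for large $d$ there is a binary linear code with $n=2^{\lfloor d/10\rfloor}$ words and dual distance exceeding $cd$, where $c>0$ is absolute. Write its words as sign vectors $w$, and let $f(y)=\max_w\langle w,y\rangle$.

For $\zeta\sim\mathcal N(0,I_d)$ and an independent uniformly random word $w$, the variables $\eta_l=w_l|\zeta_l|$ are standard Gaussian and $\lfloor cd\rfloor$-wise independent. However,

$$\mathbf Ef(\eta)\ge0.79\,d,\qquad\mathbf Ef(\zeta)\le\sqrt{2d\ln n}\le0.38\,d,\qquad s=d.$$

So (9) fails for $\delta=\gamma=0.1$.

### 4.2. Calibration without simulation.

Let $Q\subsetneq\mathbf R^d$ be a closed set of size $n$ with $0$ in its interior. The basic example is $Q=\{y:\mathcal A_0[x]+\sum_ly_l\mathcal A_l[x]\succeq0\}$ with $\mathcal A_0[x]\succ0$. The *feasibility radius* under a random vector $\eta$ is

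$$\rho^*(\eta)=\sup\{\rho\ge0:\mathrm{Prob}\{\rho\eta\in Q\}\ge1-\epsilon\}.$$

The calibration procedure of [4] produces a random lower bound on a radius of this kind.

**Theorem 4.2.** *Let $\zeta\sim\mathcal N(0,I_d)$, $0<\epsilon\le1/4$, $0<\delta\le1/2$, and*

$$K=\lceil O(1)\,\delta^{-4}\ell\ln^2\ell\rceil,\qquad\ell=\ln\frac{20n}{\epsilon\delta}.$$

*Then, for every $Q$ as above,*

$$(1-\delta)\rho^*(\zeta)\le\rho^*(\eta)\le(1+\delta)\rho^*(\zeta)\tag{10}$$

*in each of the following cases:*

(i) *the coordinates of $\eta$ are standard Gaussian and $K$-wise independent;*

(ii) *$\eta$ is uniform on an explicit list of $(nd/(\epsilon\delta))^{O(1)K}$ rational vectors, which depends only on $n,d,\epsilon,\delta$.*

*Proof.* Let $f(y)=\inf\{t>0:y\in tQ\}$, and let $r$ be the radius of the largest origin-centered ball in $Q$. Homogenizing the representation of $Q$ shows that $f$ is of size $n+1$. It is $(1/r)$-Lipschitz.

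The set $Q$ is invariant under translation by every $y$ whose contribution to $\mathcal L(y,u)$ can be cancelled by changing $u$. Hence $f(y)=f(\Pi y)$ for an orthoprojector $\Pi$ of rank at most $n^2$.

For an integrable random variable $X\ge0$, put

$$q_X(\alpha)=\min\{t:\mathrm{Prob}\{X>t\}\le\alpha\},$$

$$C_X(\alpha)=\int_0^\alpha q_X(u)\,du=\min_t\,[\alpha t+\mathbf E(X-t)_+].$$

Take $X=f(\zeta)$, $Y=f(\eta)$, and $q=q_X(\epsilon)$. Then $\rho^*(\zeta)=1/q$ and $\rho^*(\eta)=1/q_Y(\epsilon)$.

1°. *Gaussian quantiles.* The set $Q$ lies in a half-space whose boundary is at distance $r$ from the origin. Therefore $q\ge\mathrm{ErfInv}(\epsilon)/r\ge1/(2r)$.

By [4, Lemma 3.1], a closed convex set $Q'$ with $\mathrm{Prob}\{\zeta\notin Q'\}\le\chi<1/2$ contains the origin-centered ball of radius $\mathrm{ErfInv}(\chi)$ and satisfies

$$\mathrm{Prob}\{\zeta\notin tQ'\}\le\mathrm{Erf}(t\,\mathrm{ErfInv}(\chi)),\qquad t\ge1.$$

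Thus $q_X(\alpha)/\mathrm{ErfInv}(\alpha)$ is nondecreasing on $(0,1/2)$, while $q_X$ is nonincreasing. The standard Gaussian tail estimates then give, for $0<\tau\le1/3$,

$$C_X((1+\tau)\epsilon)\le O(1)\epsilon q,\qquad|q_X((1\pm\tau)\epsilon)-q|\le O(1)\tau q.\tag{11}$$

2°. *Case* (i). Apply Theorem 4.1 to the functions $(f-t)_+$, which are of size $n+2$, and to $Z_l=\zeta_l\Pi e_l$. Use $\tau^2$ in place of $\delta$, and $\gamma=\tau^2\epsilon/n$. Since $s\le n/r$, the additive error is at most $2\tau^2\epsilon q$. Adding $\alpha t$ to both sides of (9) and minimizing over $t$ gives

$$(1-\tau^2)C_Y(\alpha)\le C_X(\alpha)+2\tau^2\epsilon q,$$

and the same inequality with $X$ and $Y$ exchanged. By (11),

$$|C_Y(\alpha)-C_X(\alpha)|\le O(1)\tau^2\epsilon q,\qquad\alpha\le(1+\tau)\epsilon.$$

Since $q_Y$ is nonincreasing,

$$\frac{C_Y((1+\tau)\epsilon)-C_Y(\epsilon)}{\tau\epsilon}\le q_Y(\epsilon)\le\frac{C_Y(\epsilon)-C_Y((1-\tau)\epsilon)}{\tau\epsilon}.$$

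Both outer expressions are within $O(1)\tau q$ of $q$. Taking $\tau$ to be a small absolute multiple of $\delta$ proves (10).

3°. *Case* (ii). Round $\zeta_l$ to a symmetric variable $\hat\zeta_l$ with $2^b$ equally likely rational values, so that $\mathbf E(\hat\zeta_l-\zeta_l)^2\le\gamma^2$ and $2^b\ge d$. This is possible with $b\le O(1)\ln(d/\gamma)$. The rounding changes every expectation in 2° by at most $\gamma n/r$.

Identify the $2^b$ values with the elements of the field of that order. Let $\eta$ consist of the values, at $d$ fixed distinct points, of a uniformly random polynomial of degree less than $K$. Its coordinates are $K$-wise independent copies of $\hat\zeta_1$, and it is uniform on a list of $2^{bK}$ vectors. Step 2° applies with changed absolute constants. □

In the basic example, each scenario requires one eigenvalue computation. Calibration within a factor $1\pm\delta$ is therefore deterministic and, for fixed $\delta$, takes quasi-polynomial time. The same list serves all decision vectors $x$.

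The same construction, with Theorem 4.1 applied to the spectral norm, computes $\mathbf E\|\sum_l\zeta_lA_l\|$ for Gaussian $\zeta$ and arbitrary symmetric $A_l$. For fixed relative error $\delta$, it uses $(nd)^{O(\ln n\,(\ln\ln n)^2)}$ eigenvalue computations. Here one uses that $s$ is at most $O(1)\sqrt n$ times the expectation being computed.

## 5. The size of safe approximations.

A set $\mathcal Y$ of decision vectors is a *safe approximation* of (1) if all its points satisfy (1). Its *conservatism is at most $\vartheta$* if it contains every $x$ that satisfies (1) with $\vartheta\zeta$ in place of $\zeta$.

Let $0<\epsilon\le1/16$ and $N=\lfloor\log_4(1/\epsilon)\rfloor$. The decision vector is a tensor $x=(x_{ijl})\in\mathbf R^{N\times N\times N}$, with slices $X_l=(x_{ijl})_{i,j}$. Consider

$$\mathrm{Prob}\left\{I_{2N}+\sum_{l=1}^N\zeta_l\begin{bmatrix}0&X_l\\X_l^T&0\end{bmatrix}\succeq0\right\}\ge1-\epsilon.\tag{12}$$

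The event in (12) is $\|\sum_l\zeta_lX_l\|\le1$.

**Theorem 5.1.** *Let the $\zeta_l$ be independent standard Gaussian variables, or independent uniform signs. If a safe approximation of* (12) *has size $S$ and conservatism at most $\vartheta$, then*

$$\vartheta\ge\frac c{\ln\ell}\left(\frac{\ln(1/\epsilon)}\ell\right)^{1/4},\qquad\ell=\ln(S+20),$$

*where $c>0$ is an absolute constant. In particular, for bounded $\vartheta$ and $\epsilon\to0$, $\ln S$ is at least of order $\ln(1/\epsilon)/(\ln\ln(1/\epsilon))^4$.*

*Proof.* Let $\mathcal Y$ be the approximation, and write $\|x\|_{\rm inj}=\max_{\|y\|_2\le1}\|\sum_ly_lX_l\|$.

1°. *A factorization.* If $x$ satisfies (12), then $\|\sum_lw_lX_l\|\le1$ for every sign vector $w$. For random signs this holds because $2^{-N}>\epsilon$. For Gaussian perturbations it holds because the event in (12) contains the ball of radius $\mathrm{ErfInv}(\epsilon)\ge\sqrt N$. Hence

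$$\langle a,x\rangle\le N\quad\text{for all }x\in\mathcal Y\text{ and }a=u\otimes v\otimes w,\quad u,v,w\in\{\pm1\}^N.$$

Conversely, $\mathrm{Prob}\{\|\zeta\|_2>4\sqrt N\}\le e^{-9N/2}\le\epsilon$. So $\mathcal Y$ contains $\omega/(4\vartheta\sqrt N\|\omega\|_{\rm inj})$ for every $\omega\in\Omega=\{\pm1\}^{N\times N\times N}$.

By Lemma 2.1, the kernel

$$M(a,\omega)=g(\omega)-\langle a,\omega\rangle,\qquad g(\omega)=4\vartheta N^{3/2}\|\omega\|_{\rm inj},$$

has a positive semidefinite factorization of order $S+1$. Also $0\le M\le2g$, since $-a$ has the same form as $a$.

Equip $\Omega$ with the uniform distribution. Hoeffding's inequality and a union bound over $1/6$-nets of three unit spheres give $\mathbf E\|\xi\|_{\rm inj}^2\le O(1)N$. Thus

$$\|g\|_{L_2}\le O(1)\vartheta N^2.\tag{13}$$

2°. *A planted distribution.* Let $D=D(1/2,2\ell)$, so that $\ell\le D\le O(1)\ell\ln^2\ell$, and put

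$$\theta^2=\frac{\sqrt\ell}{8e^3DN^{3/2}}.$$

Choose $u,v,w$ uniformly and independently. Given $a=u\otimes v\otimes w$, let $\eta\in\Omega$ have independent entries with $\mathbf E\{\eta\mid a\}=\theta a$. Let $p$ be the density of $\eta$, and $p_j$ its homogeneous part of degree $j$. We estimate $p_j$ by the usual low-degree computation for a spiked tensor (cf. [12]).

A set of $j$ entries has Fourier coefficient $\theta^j$ if it uses every index of each of the three modes an even number of times, and coefficient zero otherwise. Pairing equal indices shows that there are at most $(jN)^{3j/2}/j!$ such sets. Hence, for $j\ge1$,

$$\|p_j\|_{L_2}^2\le\big(e\theta^2N^{3/2}\sqrt j\big)^j=\Big(\frac{\sqrt{\ell j}}{8e^2D}\Big)^j.\tag{14}$$

In particular, $\|\sum_{j\le D}p_j\|_{L_2}\le2$.

Recall hypercontractivity on the uniform cube: $\|P\|_{L_t}\le(t-1)^{k/2}\|P\|_{L_2}$ if $t\ge2$ and $P$ has degree at most $k$ [15, Theorem 9.21]. Let $P$ have degree at most $D$ and $\|P\|_{L_2}=1$. For $1\le j\le2D$, apply Hölder's inequality with exponent $t=1+2D/j$ on $p_j$. Together with (14), this gives

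$$\langle p_j,P^2\rangle\le(2D/j)^{j/2}(1+j/D)^D\|p_j\|_{L_2}\le2^{-j}(\ell/j)^{j/4}\le2^{-j}e^\ell.$$

Summing over $j$, with $p_0=1$, we obtain (7) with $\kappa^2=2e^\ell$.

3°. *Conclusion.* Apply Proposition 3.1 with $\delta=1/2$ and with $2\ell$ in place of $\ell$. Since $(S+1)\kappa e^{-2\ell}\le1$,

$$\mathbf E\,\widetilde g(\eta)-\tfrac12\mathbf E\langle a,\eta\rangle\ge-2\|g\|_{L_2}.$$

Here $\mathbf E\langle a,\eta\rangle=\theta N^3$, and $\mathbf E\,\widetilde g(\eta)=\langle\sum_{j\le D}p_j,\widetilde g\rangle\le2\|g\|_{L_2}$. Thus $\theta N^3\le8\|g\|_{L_2}$. By (13),

$$O(1)\vartheta\ge\theta N=(8e^3)^{-1/2}(N\ell)^{1/4}D^{-1/2},$$

and the bound on $D$ completes the proof. □

The size bound is nearly attained. For random signs, $2^N$ LMIs describe (12) exactly. For Gaussian perturbations, take a $1/2$-net of the unit sphere with at most $5^N$ points, and impose the LMI at these points scaled by $8\sqrt N$. This gives a safe approximation of size polynomial in $1/\epsilon$ and conservatism at most 8.

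The proof of Theorem 5.1 applies unchanged to the robust counterparts of the LMI in (12) over the cube $[-1,1]^N$ and over the ball of radius $\sqrt N$.

**Remark 5.1.** For comparison with [13], we apply Proposition 3.1 to systems of three-variable equations modulo 2. Fix $\tau\in(0,1/2)$, and select $m=\lceil5N/\tau^2\rceil$ entries of $u\otimes v\otimes w$ independently at random. Denote the resulting vector by $a=a(u,v,w)$.

The product of $j$ given selected entries is identically 1 with probability at most $(j/N)^{3j/2}$. A union bound therefore gives a selection for which $a$, with $u,v,w$ uniform, is $\lfloor c_\tau N\rfloor$-wise independent, where $c_\tau>0$.

For uniform $\xi\in\{\pm1\}^m$, we have $\mathbf E\max_a\langle\xi,a\rangle\le\sqrt{6mN\ln2}\le\tau m$. Now let $Q\subset[-1,1]^m$ be of size $S$ and contain all the vectors $a$, and let $g$ be its support function. Apply (8) to $M(a,\omega)=g(\omega)-\langle a,\omega\rangle$, with $\eta=a$, $\delta=\tau/2$, and $\ell=\ln(20(S+1)/\tau)$. It gives

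$$\mathbf Eg(\xi)\ge(1-\tau)m\quad\text{whenever}\quad S\le\exp\{c_\tau'N/\ln^2N\},$$

for some $c_\tau'>0$ and all large $N$. So semidefinite relaxations of nearly exponential size cannot distinguish these random systems from nearly satisfiable ones.

## Appendix A. Some proofs.

**Proof of Lemma 2.1.** Assume $Q\ne\emptyset$. Choose a feasible pair $(y,u)$ for which $\mathcal L(y,u)$ has maximal rank. By convexity, its range contains the range of every feasible value of $\mathcal L$. Restrict $(y,u)$ to the affine hull of the feasible pairs, and restrict $\mathcal L$ to this range. The resulting LMI is strictly feasible.

By conic duality, an affine function $g$ nonnegative on $Q$ satisfies $g(y)=\mathrm{Tr}(W_0\mathcal L(y,u))+w_0$ on that hull, with $W_0\succeq0$ and $w_0\ge0$. Choose a feasible $u(y)$ for each $y\in Q$. Set $V(y)=\mathrm{Diag}\{\mathcal L(y,u(y)),1\}$ and $W(g)=\mathrm{Diag}\{W_0,w_0\}$, padding with zeros if necessary. □

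**Proof of Lemma 3.1(iv).** We use Stein's interpolation theorem [18] for matrix-valued functions with the Schatten-based norms $L_p$, in the following form. Let a bounded continuous family of operators on the strip $0\le\mathrm{Re}\,s\le1$ be analytic in its interior. If it is contractive in $L_\infty$ for $\mathrm{Re}\,s=0$ and in $L_2$ for $\mathrm{Re}\,s=1$, then it is contractive in $L_4$ at $s=1/2$. The use of holomorphic semigroups and conformal maps to truncate degrees follows Pisier [16] and Mendel and Naor [14].

1°. Consider the operator

$$U_zF(\omega,I,\xi)=\sum_Jz^{|J\setminus I|}\,2^{-|J\cap I|}F_J(\omega^{I,\xi}).$$

For $z\in[0,1]$ it averages values of $F$, so it is contractive in $L_\infty$. Also

$$\|U_zF\|_{L_2}^2=\sum_J\big(\rho|z|^2+(1-\rho)/4\big)^{|J|}\|F_J\|_{L_2}^2.$$

Since $\rho\le1-\delta/2$, it is contractive in $L_2$ for $|z|\le e^{\delta/8}$.

Interpolate along $z=\exp\{\delta s^2/8\}$. For $H=U_{e^{\delta/32}}F$ this gives $\|H\|_{L_4}\le\|F\|_{L_4}=1$. Moreover, $U_1F=T_{e^{-\delta/32}}H$, where $T$ acts on $\omega$.

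2°. The operator $T_{\tanh^2w}$ is contractive in $L_\infty$ for real $w$, and in $L_2$ for $|\mathrm{Im}\,w|\le\pi/4$. Interpolating along $w=w_0+ibs$, with $w_0,b$ real and $|b|\le\pi/4$, shows that it is contractive in $L_4$ for $|\mathrm{Im}\,w|\le\pi/8$.

Let $\varphi(t)=\tanh^2(\frac12\mathrm{artanh}\,t)$ for $|t|<1$, and expand

$$T_{\varphi(t)}H=\sum_{i\ge0}t^iH_i.$$

Cauchy's estimate gives $\|H_i\|_{L_4}\le1$. The function $\varphi$ has real Taylor coefficients and a double zero at the origin. Hence $H_i$ is real symmetric and has degree at most $i/2$ in $\omega$.

Since $\varphi(t_0)=e^{-\delta/32}$, the function $P=\sum_{i\le2k}t_0^iH_i$ has degree at most $k$ in $\omega$ and satisfies

$$\|U_1F-P\|_{L_4}\le\frac{t_0^{2k}}{1-t_0}.$$

3°. Let $\mathcal M$ act on functions of $\xi$ by multiplying their components of degree $j$ by $2^j\sqrt{\chi(j)}$, a number not exceeding $2^h$. Put $G=\mathcal MU_1F$, $G'=\mathcal MP$, and $\Delta=G-G'$. Then

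$$\mathbf E_{I,\xi}G^2=\Gamma_\rho[\chi],\qquad\mathbf E_{I,\xi}G'^2\in\mathcal C_k.$$

Orthogonality in $\xi$ gives $\mathbf E_{I,\xi}\Delta^2\preceq4^h\,\mathbf E_{I,\xi}(U_1F-P)^2$ at every $\omega$. By Jensen's inequality, $\|\mathbf E_{I,\xi}\Delta^2\|_{L_2}\le\alpha^2$. Finally,

$$G^2-G'^2=G\Delta+\Delta G-\Delta^2,\qquad\pm(G\Delta+\Delta G)\preceq\alpha G^2+\alpha^{-1}\Delta^2.$$

The relations $\pm A\preceq B$ imply $|A|_2\le|B|_2$, because $\mathrm{Tr}((B-A)(B+A))\ge0$. Since $\|\Gamma_\rho[\chi]\|_{L_2}\le1$, we conclude that

$$\|\Gamma_\rho[\chi]-\mathbf E_{I,\xi}G'^2\|_{L_2}\le2\alpha+\alpha^2.\qquad\square$$
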